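# Infinite-Data Training from a Finite Sample: Sharp Bounds for Noisy Iterative Algorithms Using Properties of Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy iterative algorithm that reuses a finite data set behaves differently from the same algorithm run on the population. We determine how many samples are needed to remove this difference. For Gaussian noise, we give an efficient online modification of the algorithm whose entire trajectory is within total variation distance $\delta$ of the population trajectory once $n\ge(1+\varepsilon)\Lambda+\tilde O(\sqrt R)$. Here $\Lambda$ bounds the largest eigenvalue of the gradient covariance along the trajectory, and $R$ bounds the accumulated squared gradient deviation of one example, both in units of the noise. The dependence on $1/\delta$ is polylogarithmic, and no convexity, smoothness or bound on the dimension is required. The coefficient $1$ of $\Lambda$ is optimal, and the term $\sqrt R$ is optimal up to logarithms. We apply the result to clipped noisy gradient descent, federated learning, Langevin sampling from the population Gibbs distribution, and mean estimation.

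## 1 Introduction

A learner wants a parameter $w\in\mathcal W\subseteq\mathbb R^d$ with small population risk $L_\mu(w)=\mathbb E_{Z\sim\mu}[\ell(w,Z)]$. If $\mu$ were known, it could run
$$
W_t=\mathsf{Proj}_{\mathcal W}\Big(W_{t-1}-\eta_t\,\mathbb E_{Z\sim\mu}[g(W_{t-1},Z)]+m_tN_t\Big),\qquad t=1,\dots,T, \tag{1}
$$
where $g$ is an update direction such as a clipped gradient, $\eta_t$ is the learning rate, $m_t>0$ is the noise magnitude, and the $N_t$ are independent standard Gaussian vectors. We call (1) the *population run*. In practice the expectation is replaced by an average over a data set $S\sim\mu^{\otimes n}$, and the same points are used many times.

Wang, Gao and Calmon (2022) view each iteration as an additive noise channel and bound the expected gap between test loss and training loss. For full batches, their multi-pass bound has order $\sqrt V/n$, where $V$ is the sum of the gradient variances weighted by $(\eta_t/m_t)^2$. A small gap shows that the training loss can be trusted. It does not say how much was lost by having only $n$ points, and it does not transfer an analysis of (1) to finite data.

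We ask for the smallest $n$ at which nothing needs to be lost: *when can $n$ samples produce a trajectory with the same law as the population run?* For such a trajectory, every output has the same distribution of test loss as it would have with infinite data.

The answer involves two quantities. Stack the normalized directions of one example along the population run:
$$
\Phi(z)=\Big(-\tfrac{\eta_t}{m_t}\,g(W_{t-1},z)\Big)_{t\le T}\in\mathbb R^{dT}.
$$
Let $\Lambda$ bound the largest eigenvalue of $\operatorname{Cov}_\mu\Phi$, and let $R$ bound $\|\Phi(z)-\mathbb E_\mu\Phi\|^2$. Thus $R$ is a worst-example version of the accumulated variance, while $\Lambda$ only counts the variance in one direction. For isotropic gradient fluctuations one can take $\Lambda=R/d$. The table lists sample sizes for total variation error $\delta$.

| Method | Sample size |
|---|---|
| Empirical gradients, standard chain-rule bound | $O(R/\delta^2)$ suffices |
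| Empirical gradients (Proposition 11) | $\Omega(\sqrt{\Lambda R})$ is necessary in the worst case |
| **Algorithm 1 (Theorem 8)** | $(1+\varepsilon)\Lambda+O\big((\varepsilon^{-1}\log\frac n\delta)^{5/2}\sqrt R\big)$ suffices |
| **Any method (Theorem 10)** | $(1-o(1))\Lambda$ and $\Omega(\sqrt{R/\log R})$ are necessary in the worst case |

The term $\Lambda$ is a Cramér–Rao limit: the trajectory cannot carry more Fisher information about $\mu$ than the sample does. The term $\sqrt R$ is the scale at which gap bounds of order $\sqrt R/n$ become non-vacuous. Beyond these two thresholds, the effect of finite data on the test loss is exponentially small in a power of $n/\sqrt R$, up to a factor $n$.

Algorithm 1 makes two main changes to full-batch noisy gradient descent. It correlates the injected noise across iterations, so that sampling noise and injected noise together have the intended covariance. It also gives random signed weights to a small fraction of the examples, which cancels all higher cumulants of the sampling noise at once. The proof rests on an exact identity for Gaussian channels (Section 3) and an interpolation that trades the population for the sample one point at a time (Section 4). Section 5 contains the applications.

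### 1.1 Related Works

Generalization gaps of noisy iterative algorithms are bounded by Pensia et al. (2018), Mou et al. (2018), Negrea et al. (2019) and Wang et al. (2022), among others. Harel et al. (2025) obtain a bound for Langevin dynamics that is uniform in time. These results do not compare the algorithm with its population run. Nakkiran et al. (2021) advocate such a comparison and study it empirically. The standard rigorous comparison uses the chain rule: the KL-divergence from the population run to the empirical run is at most $R/(2n)$ on average over $S$, which gives the first row of the table.

Adaptive data analysis bounds the additive error of answers to adaptively chosen queries (Dwork et al., 2015; Bassily et al., 2016; Jung et al., 2020). Its lower bounds also involve a square root of the number of queries (Steinke and Ullman, 2015; Lyu and Talwar, 2024). Our requirement is different, since we prescribe the joint law of all answers.

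Subtracting the mini-batch covariance from the injected noise appears in Ahn et al. (2012), Vollmer et al. (2016) and Das et al. (2023). Poisson randomization is a classical way to remove bias (Beskos et al., 2006), and Chen et al. (2026) obtain high-accuracy samplers from stochastic gradients. These methods use a fresh unbiased estimate at each call. When the target is defined by the population, each call therefore consumes new data. Here the same data serve every iteration.

For non-adaptive queries, our question concerns a Le Cam deficiency. Related results include asymptotic equivalence for density and multinomial models (Nussbaum, 1996; Carter, 2002) and sample amplification (Axelrod et al., 2020). Completing a covariance to the identity and approximating signed kernels are known devices in statistical reductions (Brennan and Bresler, 2020; Lou et al., 2024). To our knowledge, the threshold above was not previously known even for one iteration.

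## 2 Preliminaries

### 2.1 Notations

We write $\mu f=\int f\,d\mu$, and $\|\cdot\|$ denotes the Euclidean or operator norm. The density of $\mathcal N(\theta,C)$ is $\gamma(y;\theta,C)$, which we set to zero when $C$ is not positive definite. The density of $\mathcal N(0,v)$ on $\mathbb R$ is $\gamma_v$. The total variation mass of a signed measure $\pi$ is $|\pi|$. The notation $\tilde O$ hides powers of $\log(n/\delta)$ and $1/\varepsilon$.

### 2.2 Noisy Iterative Algorithms as Protocols

A *protocol* asks $k$ queries $\varphi_1,\dots,\varphi_k:\mathcal Z\to\mathbb R$ and receives answers $y_1,\dots,y_k$. The query $\varphi_t$ is a jointly measurable function of $z$ and the earlier answers $y_{<t}$, and is $\mu$-integrable in $z$. For $y\in\mathbb R^k$, let $\Phi_y(z)\in\mathbb R^k$ collect the queries asked along $y$.

The *population law* $Q$ is the law of the answers $Y_t=\mu\varphi_t+N_t$, with independent $N_t\sim\mathcal N(0,1)$. A *simulator* produces answers from $S\sim\mu^{\otimes n}$ without knowing $\mu$. We denote by $P$ the law of its answers, averaged over $S$ and its own randomness.

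The recursion (1) is a protocol with $k=dT$. In iteration $t$ it asks the $d$ coordinates of $-(\eta_t/m_t)g(W_{t-1},\cdot)$, adds $m_t$ times the answer vector to $W_{t-1}$, and projects. Momentum, adaptive learning rates and outputs that depend on all iterates are covered in the same way.

A protocol may also use a random seed that is independent of $S$, such as $W_0$. Our bounds then hold for the joint law of seed and answers, by conditioning on the seed and averaging. We suppress the seed in the notation.

### 2.3 Poisson Processes

Let $\Gamma$ be a finite measure, and let $\omega_s$ be a Poisson process with intensity $s\Gamma$. Write $\omega+x$ for the configuration $\omega$ with the point $x$ added. If $f$ grows at most exponentially in the number of points, termwise differentiation of the Poisson series gives
$$
\frac{d}{ds}\mathbb E f(\omega_s)=\int\mathbb E\big[f(\omega_s+x)-f(\omega_s)\big]\,\Gamma(dx) \tag{2}
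$$
(see Last and Penrose, 2017, Chapter 19).

We use two consequences. The first is an approximate form of the comparison principle of Georgii and Küneth (1997). An event is *increasing* if adding points preserves it.

**Lemma 1.** *Let $\omega$ and $\tilde\omega$ be Poisson processes with intensities $\Gamma$ and $c\Gamma$, where $c\ge1$. For every bounded $f\ge0$ and every increasing event $\mathcal E$,*
$$
\mathbb E[f(\omega)\mathbb 1_{\mathcal E}(\omega)]\le\mathbb E[f(\omega)]\,\Pr(\tilde\omega\in\mathcal E)+\int\mathbb E\big(f(\omega+x)-cf(\omega)\big)_+\,\Gamma(dx).
$$

**Proof.** See Appendix A.1. ∎

The second is a dimension-free matrix Chernoff bound, proved by the method of Ahlswede and Winter (2002); compare Tropp (2015, Chapter 7).

**Lemma 2.** *Let $A=\sum_{x\in\omega}A_x$, where $\omega$ is a Poisson process with finite intensity and $0\preceq A_x\preceq bI$ almost everywhere. For $\tau,r>0$ and $\tau'=\tau e^{\tau b}$,*
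$$
\Pr(\|A\|\ge r)\le\frac{\tau'\operatorname{tr}(\mathbb EA)\,\exp(\tau'\|\mathbb EA\|)}{e^{\tau r}-1}.
$$

**Proof.** See Appendix A.2. ∎

## 3 Properties of Gaussian Channels

We establish three properties. The first handles adaptivity, the second cancels the sampling error, and the third bounds the influence of one example.

A vector $\theta(y)\in\mathbb R^k$ is *causal* if its first $t$ entries depend only on $y_{<t}$, for every $t$. A symmetric matrix $C(y)$ is causal if the same holds for its leading $t\times t$ block.

**Lemma 3.** *Let $\theta$ and $C$ be causal. For $t=1,\dots,k$, stop if the leading $t\times t$ block of $C$ is not positive definite. Otherwise draw $y_t$ from the Gaussian conditional law given $y_{<t}$ that is determined by this block and the first $t$ entries of $\theta$. The completed runs have density $\gamma(y;\theta(y),C(y))$. In particular,*
$$
\int\gamma(y;\theta(y),C(y))\,dy\le1 .
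$$

**Proof.** Causality makes the procedure well defined. The density of a completed run at $y$ is the product of the $k$ conditional densities. For this fixed $y$, these are the successive conditional densities of the single Gaussian law $\mathcal N(\theta(y),C(y))$. ∎

For example, $Q$ has density $q(y)=\gamma(y;\mu\Phi_y,I)$. Lemma 3 lets us compare densities at a fixed transcript $y$, where the queries are fixed functions.

Fix $\varepsilon\in(0,1/20)$ and $\lambda\ge2$, and set
$$
\alpha=\varepsilon/\lambda,\qquad \bar u=\lambda/\alpha,\qquad \bar v=\lambda/\alpha^2,\qquad \kappa=\alpha^5/16 .
$$
An example that contributes a vector $a$ will carry a *mark* $(u,v)$. It adds $ua$ to the mean of the channel and removes $vaa^\top$ from the noise covariance. Let $\pi$ be the signed measure on marks consisting of a unit mass at $(1,1)$ and, on the line $v=\bar v$, the density
$$
\chi(u)=\Big(1+6\alpha^3+\frac u{\bar v}\Big)\gamma_{\bar v}(u)-\gamma_{\bar v-1}(u-1).
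$$
Let $\pi_+$ be the restriction of $\pi$ to $|u|\le\bar u$, and let $\pi_0=\pi-\pi_+$.

**Lemma 4.**

*(a) If $C-\bar vaa^\top\succ0$, then*
$$
\int\big[\gamma(y;\theta+ua,C-vaa^\top)-\gamma(y;\theta,C)\big]\,\pi(du,dv)=a\cdot\nabla_\theta\gamma(y;\theta,C). \tag{3}
$$

*(b) The measure $\pi_+$ is nonnegative, and $|\pi_0|\le8e^{-\lambda/2}$.*

*(c) If $8e^{-\lambda/2}\le\alpha^3$, then $|\pi_+|\le1+\varepsilon$ and $\int v\,d\pi_+\le1+7\varepsilon$.*

**Proof.** See Appendix B.1. ∎

The right side of (3) is *linear* in $a$. Adding a randomly marked example from $\mu$ therefore has, on average, the same effect as a drift in the direction of the population mean. Part (c) says that this costs little more data and noise than ordinary examples would, which is the source of the sharp constant.

**Lemma 5.** *Let $\theta$, $a$ and $C$ be causal, and let $E$ be a set on which $C\succeq\varepsilon I$ and $\|a\|^2\le\kappa$. If $|u|\le\bar u$ and $0\le v\le\bar v$, then*
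$$
\int_E\big(\gamma(y;\theta+ua,C-vaa^\top)-e^\varepsilon\gamma(y;\theta,C)\big)_+\,dy\le2e^{-\lambda}.
$$

**Proof.** See Appendix B.2. ∎

## 4 Sample Complexity of the Population Run

### 4.1 Upper Bound

We make two assumptions. The first concerns only the population run. Nothing is assumed about runs on the sample.

**Assumption 1 (Gradient Fluctuations).** *For some $\Lambda\ge0$, $R\ge1$ and $\delta_0\ge0$, the set*
$$
G=\big\{y:\ \|\operatorname{Cov}_\mu\Phi_y\|\le\Lambda,\ \ \|\Phi_y(z)-\mu\Phi_y\|^2\le R\text{ for }\mu\text{-a.e. }z\big\}
$$
*satisfies $Q(G)\ge1-\delta_0$.*

**Assumption 2 (Sample Size).** *For some $\varepsilon\in(0,1/20)$ and $\delta\in(0,1/2]$, with $\lambda=4\log(n/\delta)$,*
$$
(1-20\varepsilon)\,n\ge\Lambda\qquad\text{and}\qquad n\ge10\,(\lambda/\varepsilon)^{5/2}\sqrt R .
$$

> **Algorithm 1.** Input: $S$, $\varepsilon$, $\delta$. Set $n_0=\lceil\varepsilon n\rceil$ and $\nu=(1-4\varepsilon)n$.
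>
> 1. Reserve the first $n_0$ points as $S_0$. Draw $M\sim\text{Poisson}(\nu|\pi_+|)$, and fail if $M>n-n_0$.
> 2. Give the next $M$ points $z_1,\dots,z_M$ independent marks $(u_i,v_i)\sim\pi_+/|\pi_+|$. Set $H_0=I_M$ and $r_0=0\in\mathbb R^M$.
> 3. For each query $\varphi_t$:
>    - Let $c_t$ be its average over $S_0$. Put $a_{t,i}=(\varphi_t(z_i)-c_t)/\nu$ and $b_t=(\sqrt{v_i}\,a_{t,i})_{i\le M}$.
>    - Put $H_t=H_{t-1}-b_tb_t^\top$, and fail unless $H_t\succ\varepsilon I$.
>    - Draw $\xi_t\sim\mathcal N\big(-b_t^\top H_{t-1}^{-1}r_{t-1},\ 1-b_t^\top H_{t-1}^{-1}b_t\big)$, and put $r_t=r_{t-1}+\xi_tb_t$.
>    - Answer $Y_t=c_t+\sum_iu_ia_{t,i}+\xi_t$.
>
> After a failure, answer arbitrarily.

The algorithm does not use $\Lambda$, $R$ or future queries. Rank-one updates of $H_t^{-1}$ and $(H_t-\varepsilon I)^{-1}$ take $O(n^2)$ operations per query. Running (1) in this way costs at most $nT$ evaluations of $g$ and $O(dTn^2)$ further operations.

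For the analysis, fix $S_0$ and suppose for now that the supply of further points is unlimited. The marked points $x=(z,u,v)$ then form a Poisson process with intensity $\Gamma=\nu\,\mu\otimes\pi_+$. Let $c_y$ be the average of $\Phi_y$ over $S_0$, and define
$$
a_y(z)=\frac{\Phi_y(z)-c_y}{\nu},\qquad G'=\big\{y\in G:\ \|c_y-\mu\Phi_y\|^2\le\min(R,\varepsilon n)\big\}.
$$
Assumption 2 gives $e^{-\lambda/2}=\delta^2/n^2\le\alpha^5/100$. Hence Lemma 4(c) applies, and $|\Gamma|\le(1-3\varepsilon)n$. Since $\nu\ge4n/5$, every $y\in G'$ satisfies
$$
\|a_y(z)\|^2\le\frac{4R}{\nu^2}\le\kappa\ \ \text{for }\mu\text{-a.e. }z,\qquad
\nu\|\mu(a_ya_y^\top)\|\le\frac{\Lambda+\varepsilon n}{\nu}\le\frac{1-19\varepsilon}{1-4\varepsilon}\le e^{-15\varepsilon}. \tag{4}
$$

We interpolate between population and sample. For $s\in[0,1]$ and a configuration $\omega$, put
$$
\theta_s(y,\omega)=c_y+\sum_{(z,u,v)\in\omega}u\,a_y(z)+(1-s)\,\nu\,\mu a_y,\qquad
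A_y(\omega)=\sum_{(z,u,v)\in\omega}v\,a_y(z)a_y(z)^\top .
$$
Both are causal in $y$. With $\omega_s$ a Poisson process of intensity $s\Gamma$, let
$$
h_s(y,\omega)=\gamma\big(y;\theta_s(y,\omega),I-A_y(\omega)\big),\qquad J_y(\omega)=\mathbb 1\{\|A_y(\omega)\|<1-\varepsilon\},
$$
$$
F_s(y)=\mathbb E\big[h_s(y,\omega_s)J_y(\omega_s)\big].
$$
Then $F_0=q$. Appendix C.1 verifies that $F_1$ is the density of the runs of Algorithm 1 that do not fail. Finally, define
$$
\Delta_s(y)=\int\mathbb E\Big[J_y(\omega_s)\big(h_s(y,\omega_s+x)-e^\varepsilon h_s(y,\omega_s)\big)_+\Big]\Gamma(dx).
$$
Applying Lemma 5 for each fixed $(\omega_s,x)$, and using (4) and Tonelli's theorem, we get
$$
\int_{G'}\Delta_s(y)\,dy\le2ne^{-\lambda}. \tag{5}
$$

The next lemma shows that adaptive queries are unlikely to bring the sample covariance close to the available noise covariance.

**Lemma 6.** *Under Assumptions 1 and 2, the function*
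$$
B_s(y)=\mathbb E\big[h_s(y,\omega_s)J_y(\omega_s)\mathbb 1\{\|A_y(\omega_s)\|\ge1-2\varepsilon\}\big]
$$
*satisfies $\int_{G'}B_s(y)\,dy\le4ne^{-\lambda}$ for all $s\in[0,1]$.*

**Proof.** Fix $y\in G'$. The event $\mathcal E=\{\|A_y\|\ge1-2\varepsilon\}$ is increasing, the function $f=h_sJ_y$ is bounded, and $J_y(\omega+x)\le J_y(\omega)$. Lemma 1 with intensity $s\Gamma$ and $c=e^\varepsilon$ gives
$$
B_s(y)\le F_s(y)\Pr(\tilde\omega\in\mathcal E)+\Delta_s(y), \tag{6}
$$
where $\tilde\omega$ has intensity $e^\varepsilon s\Gamma$.

By (4) and Lemma 4(c),
$$
\|\mathbb EA_y(\tilde\omega)\|\le e^{\varepsilon}(1+7\varepsilon)e^{-15\varepsilon}\le e^{-7\varepsilon},\qquad
\operatorname{tr}\mathbb EA_y(\tilde\omega)\le e^{8\varepsilon}n\kappa .
$$
Apply Lemma 2 with $b=\bar v\kappa=\varepsilon\alpha^2/16$ and $\tau=1/\alpha$, so that $\tau'\le e^\varepsilon/\alpha$. Since $e^{-6\varepsilon}\le1-3\varepsilon$,
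$$
\Pr(\tilde\omega\in\mathcal E)\le\frac{n\,e^{(1-3\varepsilon)/\alpha}}{e^{(1-2\varepsilon)/\alpha}-1}\le2ne^{-\lambda}.
$$
Now integrate (6) over $G'$, using (5) and the bound $\int F_s\le1$ from Lemma 3. ∎

We can now show that the density of the transcript is almost constant along the interpolation.

**Lemma 7.** *Under Assumptions 1 and 2,*
$$
\int_{G'}|F_1(y)-q(y)|\,dy\le16ne^{-\lambda/2}+6n^2e^{-\lambda}.
$$

**Proof.** Fix $y\in G'$. Write $h,J$ for the values of $h_s,J_y$ at $\omega_s$, and $h^x,J^x$ for their values at $\omega_s+x$. On $\{J=1\}$, both $h$ and $\partial_sh$ are bounded uniformly in the configuration and in $s$. Hence (2) gives
$$
\partial_sF_s=\int\mathbb E[h^xJ^x-hJ]\,\Gamma(dx)+\mathbb E[J\,\partial_sh]. \tag{7}
$$
On $\{J=1\}$ we have $I-A_y\succ\varepsilon I$. Also $\bar v\|a_y(z)\|^2\le\bar v\kappa<\varepsilon$ for $\mu$-a.e. $z$. Lemma 4(a) therefore applies, and
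$$
\partial_sh=-\nu\int a_y(z)\cdot\nabla_\theta\gamma(y;\theta_s,I-A_y)\,\mu(dz)
=-\int(h^x-h)\,(\Gamma+\Gamma_0)(dx),
$$
where $\Gamma_0=\nu\,\mu\otimes\pi_0$. Substituting into (7), the main terms cancel:
$$
\partial_sF_s=-\int\mathbb E[h^x(J-J^x)]\,\Gamma(dx)-\int\mathbb E[J(h^x-h)]\,\Gamma_0(dx). \tag{8}
$$

By Lemma 3, $h$ and $h^x$ each integrate to at most one in $y$. The last term of (8) thus has $L^1(G')$ norm at most $2|\Gamma_0|\le16ne^{-\lambda/2}$.

For the first term, note that $J-J^x\in\{0,1\}$. The value $1$ forces $J=1$ and $\|A_y(\omega_s)\|\ge1-\varepsilon-\bar v\kappa\ge1-2\varepsilon$. Since $h^x\le e^\varepsilon h+(h^x-e^\varepsilon h)_+$, this term has absolute value at most
$$
e^\varepsilon|\Gamma|B_s(y)+\Delta_s(y)\le nB_s(y)+\Delta_s(y).
$$
By Lemma 6 and (5), its $L^1(G')$ norm is at most $6n^2e^{-\lambda}$. Integrating over $s$ completes the proof. ∎

These lemmas yield the main result.

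**Theorem 8.** *For every protocol and every $\mu$ satisfying Assumptions 1 and 2, the law $P$ of the answers of Algorithm 1 satisfies*
$$
\mathrm D_{\rm TV}(P\|Q)\le\delta_0+\delta .
$$
*In particular, let $W$ be any function of the population trajectory (1), and let $\widetilde W$ be the same function of the trajectory driven by Algorithm 1. The laws of $L_\mu(\widetilde W)$ and $L_\mu(W)$ are within $\delta_0+\delta$ in total variation. If the loss takes values in $[0,1]$, then*
$$
\big|\mathbb EL_\mu(\widetilde W)-\mathbb EL_\mu(W)\big|\le\delta_0+\delta .
$$

**Proof.** See Appendix C.1. ∎

As with the expected generalization gap, the guarantee includes the randomness of $S$. It does not say that the trajectory is nearly independent of $S$. Noise that is the sum of a Gaussian and an arbitrary independent component is also covered, by placing the second component in the seed.

### 4.2 Lower Bounds

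The following bounds apply to simulators that know the protocol in advance and have unlimited computation. The first holds for each individual protocol.

**Theorem 9.** *Let $\mu f=0$, $\mu f^2=1$ and $|f|\le B$, and let $\Lambda\ge32B^2$. Suppose that $\|\mu(f\Phi_Y)\|^2\ge\Lambda$ with probability at least $1-\delta$ under $Y\sim Q$. A simulator with total variation error at most $\delta$ under both $\mu$ and $(1+\sqrt{8/\Lambda}\,f)\mu$ needs*
$$
n\ge(1-11\sqrt\delta)(\Lambda-4B\sqrt\Lambda).
$$

**Proof.** See Appendix C.2. ∎

The supremum of $\|\mu(f\Phi_y)\|^2$ over centered $f$ of unit variance is $\|\operatorname{Cov}_\mu\Phi_y\|$. Thus the first term in Theorem 8 is sharp for every protocol whose leading eigenfunction is bounded and essentially the same across runs.

Let $n^*(\Lambda,R,\delta)$ be the least $n$ for which every protocol has a simulator with error at most $\delta$ under all $\mu$ that satisfy Assumption 1 with $\delta_0=0$.

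**Theorem 10.** *There is an absolute constant $C$ such that, for $\Lambda\ge2000$, $R\ge4\Lambda$, $0<\delta\le10^{-3}$ and $\varepsilon\in(0,1]$,*
$$
\max\Big\{(1-11\sqrt\delta)(\Lambda-4\sqrt\Lambda),\ \frac1{24}\sqrt{\frac R{\log R}}\Big\}
\le n^*\le(1+\varepsilon)\Lambda+C\Big(\frac1\varepsilon\log\frac R{\varepsilon\delta}\Big)^{5/2}\sqrt R .
$$
*In particular, $n^*=(1+o(1))\Lambda$ when $\delta\to0$ and $\sqrt R\log^{5/2}(R/\delta)=o(\Lambda)$.*

**Proof.** See Appendix C.3. ∎

Both the modification of the algorithm and the choice of noise matter. Of the three noise distributions treated by Wang et al. (2022), only the Gaussian permits a polylogarithmic dependence on $1/\delta$.

**Proposition 11.**

*(a) For $R\ge\Lambda>0$, there is a one-iteration instance satisfying Assumption 1 with $\delta_0=0$ on which the empirical average plus independent standard Gaussian noise has error at least $1-80n^2/(\Lambda R)$ for every $n\ge\Lambda$.*

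*(b) Let $N$ be standard Laplace or uniform on $[-1,1]$. Simulating $\mathbb E_\mu Z+N$ with error $\delta$ for all $\mu$ on $\{-1,1\}$ requires $n=\Omega(\delta^{-1/6})$ as $\delta\to0$.*

**Proof.** See Appendix C.4. ∎

## 5 Applications

### 5.1 Clipped Noisy Gradient Descent and Federated Learning

Suppose that, for all $w$,
$$
\operatorname{Cov}_\mu g(w,Z)\preceq\sigma^2I,\qquad\|g(w,Z)-\mathbb E_\mu g(w,Z)\|\le K\ \text{ almost surely}. \tag{9}
$$
Clipping at norm $K/2$ ensures the second condition. Let $\Theta=\sum_t(\eta_t/m_t)^2$.

**Proposition 12.** *Under (9), Algorithm 1 reproduces the population run with error $\delta$ from*
$$
n=(1+\varepsilon)\,\sigma^2\Theta+\tilde O\big(1+K\sqrt\Theta\big)
$$
*samples. Suppose that each of $N$ clients in a federated algorithm has its own distribution, holds an independent sample meeting this bound for its own local Gaussian updates, and answers them with Algorithm 1. Then the joint law of all local and global models is within $N\delta$ of the law obtained with infinite data at every client.*

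**Proof.** See Appendix D.1. ∎

The Gaussian DP-SGD recursion of Wang et al. (2022) has $m_t=\eta_t$, so the requirement is about $\sigma^2T+K\sqrt T$ samples. If $\sigma^2=K^2/d$ and $K^2T\le d^2$, the second term dominates. The number of infinite-data iterations that can be reproduced is then nearly quadratic in $n$. We make no privacy claim for the modified algorithm.

### 5.2 Langevin Dynamics

For Langevin dynamics, $g=\nabla_w\ell$ and $m_t=\sqrt{2\eta_t/\beta}$, so $\Theta=\frac\beta2\sum_t\eta_t$. Refining the step size therefore costs no additional data. This determines, up to logarithms, the sample complexity of drawing from the population Gibbs distribution $p_\beta\propto e^{-\beta L_\mu}$ on $\mathbb R^d$.

**Proposition 13.** *Suppose that (9) holds for $g=\nabla_w\ell$, and that $\nabla L_\mu=\mathbb E_\mu g$ is Lipschitz. Suppose that $p_\beta$ satisfies a log-Sobolev inequality with constant $\varrho$, and that $\mathrm D_{\rm KL}(P_{W_0}\|p_\beta)\le D$ with $D\ge1$. Given these parameters, a point within $2\delta$ of $p_\beta$ in total variation can be generated from*
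$$
n=\tilde O\Big(\Big(1+\frac{\beta^2\sigma^2}{\varrho}+\frac{\beta K}{\sqrt\varrho}\Big)\log\frac D{\delta^2}\Big)
$$
*samples. If $\beta^2\sigma^2/\varrho\ge2000$, $K\ge2\sigma$ and $\delta\le10^{-3}$, both terms are necessary up to logarithms, already for quadratic losses with $D=\beta^2K^2/\varrho$.*

**Proof.** See Appendix D.2. ∎

### 5.3 Mean Estimation with Gaussian Error

Theorem 8 is informative even for one iteration.

**Corollary 14.** *Let $Z\in\mathbb R^d$ satisfy $\operatorname{Cov}Z\preceq I$ and $\|Z-\mathbb EZ\|\le B$, where $B\ge1$. Take $\varepsilon,\delta,\lambda$ as in Assumption 2. If $n\ge100(\lambda/\varepsilon)^5B^2$, there is an estimator whose law is within $\delta$ in total variation of*
$$
\mathcal N\Big(\mathbb EZ,\ \frac{I}{(1-20\varepsilon)n}\Big).
$$

**Proof.** Apply Theorem 8 to the coordinates of $\sqrt\Lambda\,z$, with $\Lambda=(1-20\varepsilon)n$ and $R=nB^2$, and rescale. ∎

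When $B^2=O(d)$, this allows $d$ as large as $n/\operatorname{polylog}n$, even for discrete data. Every procedure for the Gaussian location model then transfers to such data with an arbitrarily small loss of efficiency.

## 6 Conclusion

A Gaussian noisy iterative algorithm can be made to behave as if it had infinite data once the sample size exceeds $(1+\varepsilon)\Lambda+\tilde O(\sqrt R)$, and no method does substantially better in general. The logarithmic factors in the second term remain to be determined. It also remains open whether the same threshold can be reached at the computational cost of ordinary mini-batch training.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

Let $\omega^1,\omega^2,\omega^3$ be independent Poisson processes with intensities $s\Gamma$, $(1-s)\Gamma$ and $(1-s)c\Gamma$. Put
$$
\psi(s)=\mathbb E\big[f(\omega^1+\omega^2)\,\mathbb 1_{\mathcal E}(\omega^1+\omega^3)\big].
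$$
Then $\psi(0)=\mathbb E[f(\omega)]\Pr(\tilde\omega\in\mathcal E)$ and $\psi(1)=\mathbb E[f(\omega)\mathbb 1_{\mathcal E}(\omega)]$.

Write $f$ and $e$ for the two factors in $\psi$, and $f^x,e^x$ for their values after adding $x$. Applying (2) to each of the three processes gives
$$
\psi'(s)=\int\mathbb E\big[(f^xe^x-fe)-(f^x-f)e-cf(e^x-e)\big]\Gamma(dx)
=\int\mathbb E\big[(f^x-cf)(e^x-e)\big]\Gamma(dx).
$$
Here $e^x-e\in\{0,1\}$, and $\omega^1+\omega^2$ has the law of $\omega$. Bound the integrand by $(f^x-cf)_+$ and integrate over $s$. ∎

### A.2 Proof of Lemma 2

Let $A^{(s)}$ be the sum when the intensity is multiplied by $s$, and put $\psi(s)=\mathbb E\operatorname{tr}(e^{\tau A^{(s)}}-I)$. We use (2), the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric matrices, and the bound $e^{\tau A_x}-I\preceq\tau'A_x$. They give
$$
\psi'(s)\le\tau'\,\mathbb E\operatorname{tr}\big(e^{\tau A^{(s)}}\mathbb EA\big)\le\tau'\|\mathbb EA\|\,\psi(s)+\tau'\operatorname{tr}\mathbb EA .
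$$
Since $\psi(0)=0$, we get $\psi(1)\le\tau'\operatorname{tr}(\mathbb EA)e^{\tau'\|\mathbb EA\|}$. On $\{\|A\|\ge r\}$ we have $\operatorname{tr}(e^{\tau A}-I)\ge e^{\tau r}-1$, so Markov's inequality finishes the proof. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 4

(a) Put $h(u,v)=\gamma(y;\theta+ua,C-vaa^\top)$. Gaussian convolution gives
$$
\int\gamma_{\bar v}(u-b)\,h(u,\bar v)\,du=h(b,0),\qquad\int\gamma_{\bar v-1}(u-1)\,h(u,\bar v)\,du=h(1,1).
$$
Differentiating the first identity at $b=0$ gives $\int(u/\bar v)\gamma_{\bar v}(u)h(u,\bar v)\,du=\partial_uh(0,0)$. Therefore
$$
\int h\,d\pi=h(1,1)+(1+6\alpha^3)h(0,0)+\partial_uh(0,0)-h(1,1).
$$
Since $\int d\pi=1+6\alpha^3$, this is (3).

(b) Put $x=u/\bar v$, so that $|u|\le\bar u$ means $|x|\le\alpha$. Direct computation gives
$$
\log\frac{\gamma_{\bar v-1}(u-1)}{\gamma_{\bar v}(u)}
=\frac{\bar v}{\bar v-1}\Big(x-\frac{x^2}2\Big)+\frac12\log\Big(1+\frac1{\bar v-1}\Big)-\frac1{2(\bar v-1)}.
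$$
The last two terms have a nonpositive sum. For $|x|\le\alpha$ we have
$$
x-\frac{x^2}2\le\log(1+x)+\alpha^3,\qquad\frac{x-x^2/2}{\bar v-1}\le\frac{2\alpha}{\bar v}\le\alpha^3 .
$$
The ratio of the densities is thus at most $(1+x)e^{2\alpha^3}\le1+x+6\alpha^3$. This proves that $\chi\ge0$ on $[-\bar u,\bar u]$.

For the tail, $\bar u^2/\bar v=\lambda$ and Gaussian tail bounds give
$$
|\pi_0|\le2(1+6\alpha^3)e^{-\lambda/2}+2\gamma_{\bar v}(\bar u)+2e^{-(\bar u-1)^2/(2\bar v)}\le(4+1+3)\,e^{-\lambda/2}.
$$

(c) The mass of $\pi_+$ on the line $v=\bar v$ is at most $6\alpha^3+|\pi_0|\le7\alpha^3$. Finally, $7\alpha^3\le\varepsilon$ and $7\alpha^3\bar v=7\varepsilon$. ∎

### B.2 Proof of Lemma 5

For $y\in E$, let $\rho=a^\top C^{-1}a\le\kappa/\varepsilon=\alpha^4/(16\lambda)$. Then $v\rho\le\alpha^2/16$ and $u^2\rho\le\lambda\alpha^2/16$. Since $(C-vaa^\top)^{-1}\succeq C^{-1}$ and $\det(C-vaa^\top)=(1-v\rho)\det C$,
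$$
\gamma(y;\theta+ua,C-vaa^\top)\le(1-v\rho)^{-1/2}\gamma(y;\theta+ua,C)\le e^{\varepsilon/2}\,U\,\gamma(y;\theta,C),
$$
where $U=\exp\big(u\,a^\top C^{-1}(y-\theta)-u^2\rho/2\big)$.

Take $r=4/\alpha$. Then
$$
(e^{\varepsilon/2}U-e^\varepsilon)_+\le e^{\varepsilon/2}\,U\,\mathbb 1\{U>e^{\varepsilon/2}\}\le2e^{-r\varepsilon/2}U^{1+r}=2e^{-2\lambda}U^{1+r}.
$$
Moreover,
$$
U^{1+r}\gamma(y;\theta,C)=e^{r(1+r)u^2\rho/2}\,\gamma(y;\theta+(1+r)ua,C)\le e^{\lambda}\,\gamma(y;\theta+(1+r)ua,C).
$$
The last density has causal mean and covariance, so its integral is at most one by Lemma 3. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 8

*The density of the algorithm.* Fix $S_0$ and the marked points $\omega$. Let $X_t$ be the matrix with rows $b_1^\top,\dots,b_t^\top$. The leading $t\times t$ block of $I-A_y(\omega)$ is $I-X_tX_t^\top$, while $H_t=I-X_t^\top X_t$ and $r_t=X_t^\top\xi_{\le t}$. All tests $H_t\succ\varepsilon I$ therefore pass exactly when $J_y(\omega)=1$.

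Write $X=X_{t-1}$. Under the centered Gaussian law with covariance $I-X_tX_t^\top$, the conditional mean and variance of $\xi_t$ given $\xi_{<t}$ are
$$
-b_t^\top X^\top(I-XX^\top)^{-1}\xi_{<t}=-b_t^\top H_{t-1}^{-1}r_{t-1},
$$
$$
1-\|b_t\|^2-b_t^\top X^\top(I-XX^\top)^{-1}Xb_t=1-b_t^\top H_{t-1}^{-1}b_t .
$$
These are the values used by Algorithm 1. By Lemma 3, its non-failing runs have density $h_1(y,\omega)J_y(\omega)$. Averaging over $\omega$ gives $F_1$.

Given $S_0$, and with an unlimited supply of further points, the total variation error is consequently at most
$$
\int(q-F_1)_+\,dy\le1-Q(G')+\int_{G'}|F_1-q|\,dy. \tag{10}
$$

*Centering.* Fix $y\in G$. The variable $\|c_y-\mu\Phi_y\|$ is almost surely at most $\sqrt R$. It has mean at most $\sqrt{R/n_0}$ and bounded differences $2\sqrt R/n_0$. By McDiarmid's inequality, with probability at least $1-e^{-\lambda/2}$ its square is at most
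$$
(1+\sqrt\lambda)^2R/n_0\le4\lambda R/(\varepsilon n)\le\varepsilon n .
$$
The law $Q$ does not depend on $S_0$. Tonelli's theorem therefore gives $\mathbb E[1-Q(G')]\le\delta_0+e^{-\lambda/2}$.

*Supply of points.* We have $n-n_0\ge(1-2\varepsilon)n\ge|\Gamma|+\varepsilon n$. Bernstein's inequality for the Poisson distribution gives $\Pr(M>n-n_0)\le e^{-\varepsilon^2n/2}\le e^{-\lambda/2}$.

Average (10) over $S_0$ and apply Lemma 7. Since $e^{-\lambda/2}=\delta^2/n^2$,
$$
\mathrm D_{\rm TV}(P\|Q)\le\delta_0+(2+16n)e^{-\lambda/2}+6n^2e^{-\lambda}\le\delta_0+\frac{18\delta^2}n+\frac{6\delta^4}{n^2}\le\delta_0+\delta .
$$
The statements about the test loss follow by data processing. ∎

### C.2 Proof of Theorem 9

Let $\mathcal A(P,P')=\int\sqrt{dP\,dP'}$ be the Hellinger affinity. It is multiplicative over products and does not decrease under a channel. Moving one argument by $\delta$ in total variation changes it by at most $\sqrt{2\delta}$.

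Put $h=\sqrt{8/\Lambda}$, $\mu'=(1+hf)\mu$ and $e_y=\mu(f\Phi_y)$. The vector $e_y$ is causal. If $q'$ is the density of the population law $Q'$ under $\mu'$, then
$$
\sqrt{q(y)q'(y)}=e^{-h^2\|e_y\|^2/8}\,\gamma(y;\mu\Phi_y+he_y/2,I).
$$
By Lemma 3, the set $\{\|e_y\|^2\ge\Lambda\}$ contributes at most $e^{-1}$ to $\mathcal A(Q,Q')$. Its complement contributes at most $\sqrt\delta$, by the Cauchy–Schwarz inequality. An accurate simulator therefore forces
$$
\mathcal A(\mu,\mu')^n\le e^{-1}+(1+2\sqrt2)\sqrt\delta\le e^{-1+11\sqrt\delta}.
$$

For $|x|\le1/2$ we have $\sqrt{1+x}\ge1+x/2-x^2/8-|x|^3/8$. Since $hB\le1/2$, it follows that $\mathcal A(\mu,\mu')\ge1-\zeta$ with $\zeta=(1+hB)/\Lambda$. We may assume $11\sqrt\delta<1$. Using $-\log(1-\zeta)\le\zeta/(1-\zeta)$ and $B\ge1$, we obtain
$$
n\ge(1-11\sqrt\delta)(1/\zeta-1)\ge(1-11\sqrt\delta)(\Lambda-4B\sqrt\Lambda).\qquad∎
$$

### C.3 Proof of Theorem 10

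The upper bound is Theorem 8 with $\varepsilon/40$ in place of $\varepsilon$.

For the first lower bound, take the single query $\sqrt\Lambda\,z$ on $\{-1,1\}$. Every distribution satisfies Assumption 1, because $R\ge4\Lambda$. Apply Theorem 9 with uniform $\mu$ and $f(z)=z$.

This bound is at least $\Lambda/2$, so it implies the second lower bound when $\Lambda\ge\sqrt R/4$. Otherwise let $k=\lceil R/(4\Lambda)\rceil$, so that $\sqrt R\le k\le R/(2\Lambda)$. Let the data be signed coordinate vectors in $\mathbb R^k$, and take $\Phi(z)=\sqrt R\,z/2$. For $\zeta\in\{-1,1\}^k$, let $\mu_\zeta$ be uniform on $\{\zeta_je_j:j\le k\}$. Assumption 1 holds, and the population output is
$$
Y=\frac{\sqrt R}{2k}\,\zeta+N .
$$
Consider the event
$$
\langle\zeta,Y\rangle\ge\sqrt R/4,\qquad\|Y\|^2\le25k,\qquad\|Y\|_\infty\le3\sqrt{\log R}. \tag{11}
$$
The three conditions fail with probabilities at most $8/\Lambda$, $1/20$ and $1/R$, by Chebyshev's inequality, Markov's inequality and a Gaussian union bound respectively. An accurate simulator must thus satisfy (11) with probability at least $0.8$ for each $\zeta$.

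Draw $\zeta$ uniformly, and suppose that $n\le\frac1{24}\sqrt{R/\log R}$. On (11), the at most $n$ coordinates seen in the sample contribute at most $\sqrt R/8$ to $\langle\zeta,Y\rangle$. The unseen coordinates must then contribute at least $\sqrt R/8$. Given the sample and $Y$, their signs are independent and uniform. By Chebyshev's inequality, (11) has probability at most
$$
\frac{25k}{R/64}\le\frac{800}\Lambda\le0.4,
$$
which is a contradiction. ∎

### C.4 Proof of Proposition 11

(a) Let $Z$ be uniform on $\{-1,1\}^k$, where $k=\lfloor R/\Lambda\rfloor\ge R/(2\Lambda)$, and let $\Phi(z)=\sqrt\Lambda\,z$. Under $Q$, the statistic $\|Y\|^2$ has mean $k$ and variance $2k$.

The empirical output has independent centered coordinates with variance $1+\Lambda/n\le2$ and negative fourth cumulant. Hence $\|Y\|^2$ has mean $k+k\Lambda/n$ and variance at most $8k$. Threshold halfway between the two means. By Chebyshev's inequality, the two error probabilities sum to at most $40n^2/(k\Lambda^2)\le80n^2/(\Lambda R)$.

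(b) Let $\theta=\mathbb E_\mu Z$. Consider the event $\{Y>0\}$ for Laplace noise and $\{Y>1\}$ for uniform noise. Its probability under the simulator is a polynomial $p(\theta)$ of degree at most $n$, bounded by one on $[-1,1]$. Bernstein's inequality for polynomials gives $|p'''|\le C_1n^3$ on $[-1/2,1/2]$, for an absolute constant $C_1\ge1$.

Take the third difference at the nodes $-h,0,h,2h$, where $0<h\le1/4$. For the target probability its magnitude is $(1-e^{-h})^2/2$ in the Laplace case and $h/2$ in the uniform case. Both are at least $h^2/4$. Thus $h^2/4\le C_1n^3h^3+8\delta$. Choosing $h=1/(8C_1n^3)$ gives $\delta\ge h^2/64=\Omega(n^{-6})$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 12

For a unit vector $e=(e_1,\dots,e_T)\in\mathbb R^{dT}$, the standard deviation of $e\cdot\Phi_y(Z)$ is at most $\sum_t\|e_t\|\,\sigma\eta_t/m_t\le\sigma\sqrt\Theta$. Assumption 1 therefore holds with $\Lambda=\sigma^2\Theta$, $R=\max(1,K^2\Theta)$ and $\delta_0=0$. Apply Theorem 8 with $\varepsilon/40$.

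For federated learning, replace population answers by Algorithm 1 one client at a time. At each replacement, place the server's randomness and all other clients' data and randomness in the seed. The updates of the current client then form a protocol to which Theorem 8 applies. Each replacement changes the joint law by at most $\delta$. ∎

### D.2 Proof of Proposition 13

We use Theorem 1 of Vempala and Wibisono (2019). Suppose that $p\propto e^{-f}$ satisfies $\mathrm D_{\rm KL}(p'\|p)\le\frac1{2\varrho}\mathbb E_{p'}\|\nabla\log(p'/p)\|^2$ for all $p'$, and that $\nabla f$ is $L$-Lipschitz. For $0<h\le\varrho/(4L^2)$, the iteration $W_t=W_{t-1}-h\nabla f(W_{t-1})+\sqrt{2h}\,N_t$ satisfies
$$
\mathrm D_{\rm KL}(P_{W_T}\|p)\le e^{-\varrho hT}\,\mathrm D_{\rm KL}(P_{W_0}\|p)+8hdL^2/\varrho .
$$

Take $f=\beta L_\mu$ and $hT=\varrho^{-1}\log(D/\delta^2)$. Choose $h$ small enough that the theorem applies and its last term is at most $\delta^2$. By Pinsker's inequality, the population run ends within $\delta$ of $p_\beta$. This run has $\Theta=\beta^2hT/2$, so Proposition 12 gives the upper bound.

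For the lower bound, take either non-adaptive map $\Phi$ from Appendix C.3, with $\Lambda=\beta^2\sigma^2/\varrho$ and $R=\beta^2K^2/\varrho$. Set
$$
\beta\,\ell(w,z)=\tfrac12\big\|\sqrt\varrho\,w-\Phi(z)\big\|^2 .
$$
Then (9) holds, and $p_\beta=\mathcal N(\mu\Phi/\sqrt\varrho,I/\varrho)$ has log-Sobolev constant $\varrho$. The initialization $\mathcal N(0,I/\varrho)$ has divergence $\|\mu\Phi\|^2/2\le R$. Multiplying a draw from $p_\beta$ by $\sqrt\varrho$ gives the population law $Q$, so the lower bounds of Theorem 10 apply to sampling with error at most $10^{-3}$. The proof in Appendix C.3 also covers error $2\delta\le2\cdot10^{-3}$, with $\Lambda/3$ in place of $\Lambda/2$. ∎
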